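# The tail of the weighted norm in non-linear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij and Abbasi-Yadkori bound the fluctuation of a non-linear least-squares prediction by an inverse-Hessian *weighted norm*, which they assume to be sub-gamma. We ask what tail this norm actually has. Given the global minimizer, its average over the training inputs is never more dispersed than $(\chi^2_4)^{-2}$. This comparison is sharp, and it holds for every smooth model, every dimension and every log-concave noise. Under Gaussian noise we also determine the worst unconditional tail over all well-specified models, smooth or not. It has order $n^2/t$ without regularization and $n/\sqrt t$ with a fixed regularization parameter. Randomizing that parameter by a relative amount $1/n$ restores the order $n^2/t$. Finally, in curved identifiable models, every algorithm that responds to the labels without jumps has a polynomial tail. For underparameterized tanh networks with a full-rank fit, its expected weighted norm is infinite.

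## 1 Introduction

In linear regression, the width of a confidence interval at a test input is set by an inverse covariance matrix that does not depend on the labels. In a non-linear model this matrix becomes the inverse Hessian of the training objective. The Hessian depends on the residuals, so label noise can bring it close to singularity, even under $\ell^2$ regularization.

Kuzborskij and Abbasi-Yadkori (2025) control the point variance gap $\Delta(x)=f(x;\hat\theta)-\mathbb E f(x;\hat\theta)$ through the weighted norm $V(x)=\|\nabla_\theta f(x;\hat\theta)\|^2_{M(\hat\theta)}$. Their main bound assumes that $V(x)$ is sub-gamma. Their weaker bound is informative only if $\mathbb EV(x)<\infty$. Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori (2026) bound the generalization gap through $\mathbb E\,d_{\rm eff}$, where $d_{\rm eff}=\frac1n\sum_iV(x_i)$. They also make explicit that the predictions must be weakly differentiable in the labels.

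All of these bounds depend on the distribution of the weighted norm. *What can that distribution be, when nothing is assumed about the curvature of the model?*

**Contributions.** The answer is an inverse-gamma law. Label noise repels the Hessian from singularity, and Theorem 1 determines the weakest possible repulsion. It implies
$$
\mathbb P\big\{d_{\rm eff}>t\cdot\operatorname{median}(d_{\rm eff}\mid\hat\theta)\ \big|\ \hat\theta\big\}\le\frac{1.41}{t},
$$
together with a version for every test input. The constant involves neither the model, the dimensions, nor the noise level.

Theorem 2 removes the conditioning and the smoothness, so it covers ReLU networks of any size. Its bounds are optimal in both $n$ and $t$.

Theorem 3 shows that in curved models a light tail can only be obtained by jumping between minimizers. For underparameterized tanh networks, the two requirements above, weak differentiability and a finite expected weighted norm, are incompatible for any algorithm that can return a full-rank fit.

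The proofs build on the classical density of the least-squares estimator (Pázman, 1984) and on the dilation argument of Nazarov, Sodin and Volberg (2003). Appendix A discusses related work.

## 2 Preliminaries

**Definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $S^+$ for the pseudo-inverse. Let
$$G(u)=1-(1+u)e^{-u}\le u^2/2$$
be the distribution function of $\chi_4^2/2$. Its median is $u_0=1.678\ldots$

### 2.1 Setting

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are fixed, and $\mathbf f(\theta)=(f(x_i;\theta))_{i\le n}$ for $\theta\in\mathbb R^p$. Unless stated otherwise, $Y\sim\mathcal N(\mu,\sigma^2I_n)$ and $f$ is $C^2$ in $\theta$. The model is *well specified* if $\mu=\mathbf f(\theta^\star)$ for some $\theta^\star$. For $\lambda\ge0$, the objective is
$$L_\lambda(\theta;y)=\frac1{2n}\|\mathbf f(\theta)-y\|^2+\frac\lambda2\|\theta\|^2 .$$
Let $J$ be the $n\times p$ Jacobian of $\mathbf f$, and put $\Sigma=J^\top J/n$ and $H=\nabla^2_\theta L_\lambda$. Both $\nabla_\theta L_\lambda$ and $H$ are affine in $y$. Therefore
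$$O_\theta=\{y:\ \nabla_\theta L_\lambda(\theta;y)=0,\ H(\theta,y)\succ0\}$$
is convex, and it is open in an affine subspace parallel to $\ker J(\theta)^\top$.

A *rule* is a Borel map $y\mapsto\hat\theta(y)$, defined on a Borel set of label vectors, with $y\in O_{\hat\theta(y)}$. Thus it returns non-degenerate local minimizers. With $g=\nabla_\theta f(x;\hat\theta)$, set
$$S=\tfrac1nJH^{-1}J^\top,\qquad b=\tfrac1nJH^{-1}g .$$
By the implicit function theorem, these are the label derivatives of the fitted values and of the test prediction along the local branch of minimizers. The weighted norm and its average are
$$V(x)=g^\top H^{-1}\Sigma H^{-1}g=n\|b\|^2,\qquad d_{\rm eff}=\operatorname{tr}S^2 .$$
We also use the envelope $\bar V(x)=n\|S\|\,b^\top S^+b$. It satisfies
$$V(x)\le\bar V(x)\le\|S\|\,g^\top H^{-1}g,$$
and it equals $V(x)$ when $p=1$ and in ordinary least squares.

**Definition 1.** A rule is *convex* if every set $\{y:\hat\theta(y)=\theta\}$ is convex. It is *jump-free* if it is defined almost everywhere, is locally bounded, and $h(y)=\mathbf f(\hat\theta(y))$ belongs to $W^{1,1}_{\rm loc}$.

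Global minimization is a convex rule when ties are broken by a fixed order and we keep the labels at which the result is non-degenerate. Indeed, $L_\lambda(\theta;y)-L_\lambda(\theta';y)$ is affine in $y$, so each level set is the intersection of $O_\theta$ with half-spaces.

## 3 Main results

The first result compares the conditional law of the weighted norm with one fixed distribution.

**Theorem 1.** *Let the rule be convex, and let $Y$ have any log-concave density. Let $X$ be one of $\bar V(x)^{1/2}$, $d_{\rm eff}^{1/2}$, $\|S\|$ and $\operatorname{tr}S$. Then almost surely, for all $t,u>0$ and $a\ge1$,*
$$
\mathbb P\{X>t\mid\hat\theta\}\le G(u)\quad\Longrightarrow\quad\mathbb P\{X>at\mid\hat\theta\}\le G(u/a).\tag{1}
$$
*In particular, if $m(x)$ is a conditional median of $\bar V(x)$, then*
$$\mathbb P\{V(x)>t\,m(x)\mid\hat\theta\}\le1.41/t\qquad(t>0).\tag{2}$$

Statement (1) says that the ratio of a higher to a lower conditional quantile of $X$ is at most the corresponding ratio for $1/\chi^2_4$. For example, with conditional probability at least $0.95$, $X$ lies between $0.3$ and $7$ times its conditional median. The test input may be chosen after seeing $\hat\theta$.

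**Sanity check: estimating a phase.** For linear models $X$ is deterministic. Now take $f(x;\theta)=\cos(x-\theta)$, $x_i=2\pi i/n$, $n\ge3$, $\lambda=0$ and $\mu=\mathbf f(\theta^\star)$. The fitted vectors form a circle of radius $R=\sqrt{n/2}$. If $r$ is the length of the projection of $Y$ onto its plane, then
$$V(x)=\frac{n\sin^2(x-\hat\theta)}{r^2},\qquad 
p(r\mid\hat\theta)\ \propto\ r\exp\Big(\frac{2rR\cos(\hat\theta-\theta^\star)-r^2}{2\sigma^2}\Big).$$
When the cosine is negative and $R/\sigma\to\infty$, the rescaled law of $r$ tends to $\chi_4^2$. So (1) cannot be improved, even for Gaussian noise and $p=1$. Moreover, $\mathbb EV(x)=\infty$ for every $n$, $\sigma$ and $x$, although $|\Delta(x)|\le2$.

**Relationship to observed information.** If $\Sigma\succ0$, the non-zero eigenvalues of $S^+$ are those of $\Sigma^{-1}H$. For $\lambda=0$ this is the ratio of observed to expected Fisher information. Efron and Hinkley (1978) describe its fluctuations asymptotically through statistical curvature. Theorem 1 bounds them in finite samples, whatever the curvature.

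**A confidence bound that remains finite.** The tail in (2) is enough to replace the mean in the Chebyshev-type bound of Kuzborskij and Abbasi-Yadkori by a conditional median.

**Corollary 1.** *Let the rule be convex and defined almost everywhere, and let $y\mapsto f(x;\hat\theta(y))$ belong to $W^{1,1}_{\rm loc}$. If $\mathbb E\,m(x)<\infty$, then for every $\delta\in(0,1)$,*
$$\mathbb P\Big\{|\Delta(x)|>4\sigma\sqrt{\mathbb E\,m(x)/(n\delta)}\Big\}\le\delta .$$

In the phase example $m(x)$ is bounded. This interval is therefore finite, while the one based on $\mathbb EV(x)$ is the whole line. The proof is in Appendix B.

### 3.1 The worst unconditional tail

If $J$ has rank $n$, the fit determines the labels and Theorem 1 is trivial. The next result covers this case, and only needs $f$ to be continuous in $\theta$.

Let $h(y)$ be the fitted vector of a global minimizer, which we assume to exist when $\lambda=0$. Then $h$ is differentiable almost everywhere (Section 5), and we *define* $S$ to be its Jacobian. Where the minimizer is smooth and non-degenerate, this agrees almost everywhere with the earlier formula, because $h$ follows one of countably many $C^1$ branches. For $\lambda_0\ge0$, let
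$$N=2n+\beta^2/\sigma^2,\qquad\beta^2=\inf_\theta\big\{\|\mathbf f(\theta)-\mu\|^2+n\lambda_0\|\theta\|^2\big\}.$$
In a well-specified model, $N\le n(2+\lambda_0\|\theta^\star\|^2/\sigma^2)$.

**Theorem 2.** *For every continuous model, the global minimizer satisfies the following for all $t>0$.*

1. *If $\lambda=\lambda_0$, then $\mathbb P\{d_{\rm eff}>t\}\le5N/\sqrt t$.*
2. *If $\lambda=\lambda_0e^{-U/n}$, with $U$ uniform on $[0,1]$ and independent of $Y$, then $\mathbb P\{d_{\rm eff}>t\}\le105N^2/t$. This includes $\lambda=0$.*

*Both bounds are optimal up to an absolute constant $c>0$. For every $n\ge2$ and $t\ge1$, there are smooth well-specified models with $N=2n$ in which the first probability is at least $c\min(1,n/\sqrt t)$, for any $\lambda_0>0$. There are also such models in which the second is at least $c\min(1,n^2/t)$, for any $\lambda_0\ge0$. When $\lambda_0=0$, one parameter suffices.*

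**Uniform bounds over $x$.** In case 2 the proof gives $\|S\|\le5N/\sqrt\delta$ with probability at least $1-\delta$. On this event, a non-degenerate fit with $\Sigma\succ0$ satisfies
$$V(x)\le25N^2\delta^{-1}\,g^\top\Sigma^{-1}g\qquad\text{for all }x .$$

### 3.2 Light tails force jumps

A *symmetry* is a $C^2$ diffeomorphism of $\mathbb R^p$ that preserves $\lambda\|\theta\|^2$ and every $f(x;\cdot)$. A parameter is *identifiable* if every parameter with the same fitted vector is its image under a symmetry. It is *$q$-curved*, for $q\ge1$, if $J$ has rank $p$ and, for some $u\in\ker J^\top$, the matrix $\sum_iu_i\nabla^2_\theta f(x_i;\theta)$ has exactly $q$ positive eigenvalues.

**Theorem 3.** *Consider any jump-free rule whose output is identifiable and $q$-curved with positive probability. Then*
$$\liminf_{t\to\infty}\ t^{(q+1)/2}\,\mathbb P\{d_{\rm eff}>t\}>0 .$$
*If $f$ is real-analytic in $(x,\theta)$, the same holds for $V(x)$ at almost every $x$.*

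For $q=1$ this matches the exponent in (2).

**Corollary 2.** *Consider any jump-free rule for which $J(\hat\theta)$ has rank $p$ with positive probability.*

1. *Suppose that $f$ is real-analytic, almost every parameter is identifiable, and $\mathbf f(\mathbb R^p)$ lies in no affine subspace of dimension $p$. Then for almost every $x$, the weighted norm $V(x)$ is not sub-gamma.*
2. *Let $f(x;\theta)=\sum_{j\le k}a_j\tanh(w_j^\top x)$ with $d\ge2$, so that $p=k(d+1)$, and let $n>p(d+2)/2$. Then for almost every design, $\mathbb E\,d_{\rm eff}=\infty$, and $\mathbb EV(x)=\infty$ at almost every $x$. For $\lambda>0$, local boundedness of the rule is automatic.*

The selection assumption of Kharel et al. (2026) implies $h\in W^{1,1}_{\rm loc}$ and $\mathbb E\,d_{\rm eff}<\infty$. For these networks and $\lambda>0$, it can therefore hold only for rules whose Jacobian is almost surely rank-deficient.

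**Scope.** Theorem 3 needs $p<n$, so it does not address the overparameterized regime that those authors emphasize. Its constant can be exponentially small in $n$, so it concerns moment-based guarantees rather than typical samples. We prove (1) for $\bar V(x)$ and not for $V(x)$ itself. Our upper bounds do not cover arbitrary choices among local minimizers.

## 4 Proof of Theorem 1

We first show that the labels, given the fit, have a log-concave density that contains a determinant as a factor. We then prove a general inequality for such densities.

### 4.1 The law of the labels given the fit

For $y\in O_\theta$, let $W(y)$ be the inverse of the restriction of $S(\theta,y)$ to the range of $J(\theta)$.

**Lemma 1.** *Consider any rule, and let $Y$ have a density $\rho$. For almost every value $\theta$ of $\hat\theta$:*

1. *$W$ is affine on $O_\theta$.*
2. *For each $x$ there is a vector $c$ in the range of $J(\theta)$ such that $b=Sc$ throughout $O_\theta$.*
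3. *Given $\hat\theta=\theta$, the density of $Y$ on the affine hull of $O_\theta$ is proportional to $\det W(y)\,\rho(y)\,\mathbf 1\{\hat\theta(y)=\theta\}$.*

*Moreover, on the event that $J(\hat\theta)$ has rank $p$, the law of $\hat\theta$ is absolutely continuous.*

*Proof.* By the implicit function theorem, $\{(\theta,y):y\in O_\theta\}$ is covered by the graphs of countably many $C^1$ branches $y\mapsto\vartheta(y)$. Fix a rank $k$. Choose a branch, sets $I\subset[n]$ and $I'\subset[p]$ of size $k$, and a rational vector $w_0\in\mathbb R^{n-k}$. List the label coordinates in $I$ first. Define $\theta(z)=\vartheta(z,w_0)$ on the open set of $z\in\mathbb R^k$ where the submatrix $J_{I,I'}(\theta(z))$ is invertible.

The $k$ equations $\partial_{I'}L_\lambda(\theta(z);y)=0$ are affine in $y$. Their solutions have the form
$$y=\Psi(z,w)=(\psi(z,w),w),$$
where $\psi$ is $C^1$, is affine in $w$, and satisfies $\psi(z,w_0)=z$.

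Let $E=\{z:\operatorname{rank}J(\theta(z))=k\}$. For $z\in E$, comparing dimensions shows that $\Psi(z,\cdot)$ parameterizes the affine hull of $O_{\theta(z)}$. In particular $\theta(z)$ determines $z$. Every $\theta$ with $O_\theta\ne\emptyset$ arises in one of these countably many charts, because $O_\theta$ is relatively open. After shrinking the sets $E$ to make their images disjoint, we may work in one chart.

The $C^1$ map $\Psi$ sends null sets to null sets, so we may assume that $z$ is a density point of $E$. For each $w$, the $C^1$ function $z\mapsto\nabla_\theta L_\lambda(\theta(z);\Psi(z,w))$ vanishes on $E$, so its derivative vanishes at $z$. With $B=D\theta(z)$, $A=\partial_z\psi(z,w)$, and $J_I$ the rows of $J$ in $I$, this reads
$$HB=\tfrac1nJ_I^\top A .$$
At $w_0$ the matrix $A$ is the identity, so $B$ has rank $k$. Hence $A$ is invertible throughout $O_\theta$, and $H^{-1}J_I^\top/n=BA^{-1}$.

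Write $J=CJ_I$, where $C$ has full column rank and depends only on $\theta$. Then
$$S=CS_{II}C^\top,\qquad S_{II}=(J_IB)A^{-1}\succ0 .$$
So $W$ is congruent, by a fixed matrix, to $S_{II}^{-1}=A(J_IB)^{-1}$. This proves part 1 and shows that $\det W\propto|\det A|$. By symmetry of $S_{II}$,
$$b=CA^{-\top}B^\top g=CS_{II}(J_IB)^{-\top}B^\top g,$$
which proves part 2 with $c=(C^+)^\top(J_IB)^{-\top}B^\top g$.

Finally, $\Psi$ maps $\{(z,w):z\in E,\ \hat\theta(\Psi(z,w))=\theta(z)\}$ bijectively onto $\{\hat\theta\in\theta(E)\}$, with Jacobian $|\det A|$. Changing variables proves part 3. If $k=p$, then $z\mapsto\theta(z)$ is a local diffeomorphism, which gives the last claim. ∎

### 4.2 A dilation inequality with a determinant weight

We use the localization lemma of Lovász and Simonovits (1993). If $g_1,g_2$ are lower semicontinuous integrable functions on $\mathbb R^l$ with positive integrals, then there are points $y_0,y_1$ and an affine function $\ell\ge0$ on $[0,1]$ such that
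$$\int_0^1\ell(\tau)^{l-1}g_i\big((1-\tau)y_0+\tau y_1\big)\,d\tau>0\qquad(i=1,2).$$

**Lemma 2.** *Let $W$ be an affine map from $\mathbb R^l$ to symmetric matrices, and let $O=\{W\succ0\}$. Let $P$ be a probability measure on $O$ with density $\pi=\omega\det W$, where $\omega$ is log-concave. If $s:O\to(0,\infty)$ is concave, then for all $t,u>0$ and $\varepsilon\in(0,1)$,*
$$P\{s<t\}\le G(u)\quad\Longrightarrow\quad P\{s<\varepsilon t\}\le G(\varepsilon u).$$

*Proof.* Suppose not. After slightly decreasing $t$ and increasing $u$, we have
$$P\{s\le t\}<G(u),\qquad P\{s<\varepsilon t\}>G(\varepsilon u).\tag{3}$$

*Reduction to a segment.* Multiply $\omega$ by $\min\{1,\operatorname{dist}(y,K^c)/\eta\}$, where $K$ is a large compact convex subset of the interior of the support of $P$, and renormalize. For small $\eta$ this preserves (3) and log-concavity, and it makes $\pi$ continuous with compact support in $O$. Apply localization to
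$$g_1=\pi\cdot\big(\mathbf 1\{s>t\}-1+G(u)\big),\qquad g_2=\pi\cdot\big(\mathbf 1\{s<\varepsilon t\}-G(\varepsilon u)\big).$$
We obtain a probability measure $P'$ on a segment that satisfies (3). It cannot be a point mass.

Identify the line of the segment with $\mathbb R$, and its intersection with $O$ with $(\alpha_-,\alpha_+)$. By simultaneous diagonalization, $\det W$ is a product of real affine factors that are positive on this interval. If $\alpha_-$ is finite, one factor vanishes there, so the density of $P'$ divided by $\tau-\alpha_-$ is log-concave. The same holds at $\alpha_+$.

*Reduction to one side.* The set $\{s>t\}$ is an interval $(c_-,c_+)$. Let $m_-$ and $m_+$ be the masses to its left and right. By (3), $m_-+m_+=G(v)$ for some $v\in(0,u)$. Cut the segment at a point that divides the mass of $(c_-,c_+)$ in the ratio $m_-:m_+$. On each piece of positive mass, $\{s\le t\}$ has conditional probability $G(v)$. To contradict (3), it suffices to show that $\{s<\varepsilon t\}$ has conditional probability at most $G(\varepsilon v)$ on each such piece.

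By symmetry, consider the left piece, with $m_->0$. The positive concave function $s$ is smaller somewhere to the left of $c_-$ than on $(c_-,c_+)$, so $\alpha_-$ is finite. Translate so that $\alpha_-=0$. Concavity gives $s(\tau)\ge t\tau/c_-$ on $(0,c_-)$. Hence on this piece $\{s<\varepsilon t\}\subset(0,\varepsilon c_-)$.

*Comparison.* Let $F$ be the conditional distribution function of the piece, and let $F_0(\tau)=G(v\tau/c_-)$. The density $F_0'$ is proportional to $\tau$ times an exponential, so $F'/F_0'$ is log-concave. Thus $F-F_0$ is first non-increasing, then increasing, then non-increasing. It vanishes at $0$, $c_-$ and $\infty$.

If it were positive somewhere in $(0,c_-)$, then $c_-$ would lie in the last phase, and $F=F_0$ on $[c_-,\infty)$. This is impossible, because $F$ reaches $1$ and $F_0$ does not. Therefore $F(\varepsilon c_-)\le G(\varepsilon v)$. ∎

*Completing the proof of Theorem 1.* Condition on $\hat\theta=\theta$. We may assume that $O_\theta$ is not a point and that $X$ is not identically zero. By Lemma 1 and convexity of the rule, the conditional law has the form required in Lemma 2. It remains to check that $1/X$ is concave in $W\succ0$.

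Let $\Phi$ be the operator norm, the Frobenius norm, the trace, or the map $A\mapsto c^\top Ac$ with $c\neq0$. Each is convex, homogeneous and monotone on positive definite matrices. Matrix inversion is operator convex, so $\Phi(W^{-1})$ is convex. Its reciprocal is therefore positive, quasi-concave and homogeneous of degree one, and hence concave.

This covers three choices of $X$. For the fourth, $\bar V(x)=n\|W^{-1}\|\,c^\top W^{-1}c$, so $\bar V(x)^{-1/2}$ is a geometric mean of concave functions.

Lemma 2 with $s=1/X$ gives (1). Taking $u=u_0$ and using $u_0^2/2<1.41$ gives (2). ∎

## 5 Proof of Theorem 2

### 5.1 Shrinking the residuals

The fitted vector $h_\lambda(y)$ is a subgradient at $y$ of the finite convex function
$$y\mapsto\max_\theta\Big\{\langle y,\mathbf f(\theta)\rangle-\tfrac12\|\mathbf f(\theta)\|^2-\tfrac{n\lambda}2\|\theta\|^2\Big\}.$$
By the theorem of Alexandrov and Mignot (Mignot, 1976), any selection of subgradients of a finite convex function is differentiable almost everywhere, with a symmetric Jacobian $S\succeq0$. Write $\gamma_\lambda(y)=1/\|S\|\in(0,\infty]$.

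For $0<\varepsilon\le1/N$ and $\lambda\le\lambda_0$, put $T(y)=(1-\varepsilon)y+\varepsilon h_\lambda(y)$. Up to a term that does not depend on $\theta$,
$$L_{(1-\varepsilon)\lambda}(\theta;T(y))=(1-\varepsilon)L_\lambda(\theta;y)+\frac\varepsilon{2n}\|\mathbf f(\theta)-h_\lambda(y)\|^2 .$$
Hence $h_{(1-\varepsilon)\lambda}\circ T=h_\lambda$.

Monotonicity of $h_\lambda$ gives $\|T(y)-T(y')\|\ge(1-\varepsilon)\|y-y'\|$. So $T$ is injective, and preimages of null sets are null. By the chain rule, for almost every $y$ the Jacobian of $h_{(1-\varepsilon)\lambda}$ at $T(y)$ is $S((1-\varepsilon)I+\varepsilon S)^{-1}$. Since also $(1-\varepsilon)^n\ge1/2$, we get
$$\gamma_{(1-\varepsilon)\lambda}(T(y))=\varepsilon+(1-\varepsilon)\gamma_\lambda(y),\qquad\det DT\ge\tfrac12\det(I+\varepsilon S).\tag{4}$$

Optimality and the triangle inequality give $\|y-h_\lambda(y)\|\le\|y-\mu\|+\beta$. By Cauchy–Schwarz,
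$$\|T(y)-\mu\|^2\le\Big(\big(1+\tfrac1N\big)\|y-\mu\|+\tfrac\beta N\Big)^2\le\big(1+\tfrac2N\big)^2\Big(\|y-\mu\|^2+\tfrac{\beta^2}N\Big).$$
Let $\rho$ be the density of $Y$, and $\tilde\rho$ that of $\mathcal N(\mu,(1+2/N)^2\sigma^2I)$. The last display and the definition of $N$ give $\rho(y)\le e\,\tilde\rho(T(y))$. By (4) and the area formula, for every Borel $\varphi\ge0$,
$$\mathbb E\big[\det(I+\varepsilon S)\,\varphi(\varepsilon+(1-\varepsilon)\gamma_\lambda)\big]\le2e\int\varphi\big(\gamma_{(1-\varepsilon)\lambda}(y)\big)\,\tilde\rho(y)\,dy.\tag{5}$$

Take $\varphi=1$ and $\varepsilon=1/N$, and expand the determinant. With $e_2(S)=\frac12((\operatorname{tr}S)^2-\operatorname{tr}S^2)$, we obtain
$$\mathbb E\operatorname{tr}S\le4.5N,\qquad\mathbb E\,e_2(S)\le4.5N^2.\tag{6}$$
Since $d_{\rm eff}\le(\operatorname{tr}S)^2$, Markov's inequality proves case 1.

In case 2, multiplying $\lambda$ by $1-\varepsilon$ increases $U$ by $-n\ln(1-\varepsilon)<1$. Let $Q$ be the image of the measure $\tilde\rho(y)\,dy\,du$ on $\mathbb R^n\times[0,2]$ under $(y,u)\mapsto\gamma_{\lambda_0e^{-u/n}}(y)$. It has mass $2$ and does not depend on $\varepsilon$.

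Apply (5) with $\varphi=\mathbf 1_{[\varepsilon,\varepsilon+\eta]}$ and average over $U$. On $\{\gamma\le\eta\}$ the determinant is at least $\varepsilon/\eta$, so
$$\frac\varepsilon\eta\,\mathbb P\{\gamma\le\eta\}\le2e\,Q([\varepsilon,\varepsilon+\eta]).$$
Integrate over $\varepsilon\in(0,1/N)$. By Fubini, the right side integrates to at most $4e\eta$. Hence
$$\mathbb P\{\|S\|\ge1/\eta\}\le8eN^2\eta^2.\tag{7}$$
If $\operatorname{tr}S>\sqrt t$, then either $\|S\|\ge\sqrt t/2$ or $e_2(S)\ge t/4$. By (6) and (7),
$$\mathbb P\{d_{\rm eff}>t\}\le(32e+18)N^2/t\le105N^2/t .$$

### 5.2 Matching examples

By scaling we may take $\sigma=1$.

*No regularization.* Inscribe a circle in every two-dimensional face of the unit cubic grid in $\mathbb R^n$. The union is closed, and it is connected through the midpoints of the edges. It is the image of a smooth curve $\mathbf f:\mathbb R\to\mathbb R^n$ that comes to rest at the junctions. Let $\mu$ be any point on it.

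Put $v_i=\operatorname{dist}(Y_i,\mathbb Z+\frac12)$. The squared distance from $Y$ to the nearest circle in the directions $i,j$ is
$$\sum_{l\ne i,j}\big(\tfrac12-v_l\big)^2+\Big(\tfrac12-\sqrt{v_i^2+v_j^2}\Big)^2=\sum_l\big(\tfrac12-v_l\big)^2-\tfrac14+v_i+v_j-\sqrt{v_i^2+v_j^2}.$$
The function $v_i+v_j-(v_i^2+v_j^2)^{1/2}$ increases in each argument. So the best circle uses the two smallest values $v_{(1)},v_{(2)}$. Differentiating the radial projection onto it gives
$$d_{\rm eff}=\frac1{4(v_{(1)}^2+v_{(2)}^2)} .$$
This exceeds $t$ whenever two of the $v_i$ are below $(8t)^{-1/2}$. The $n$ events $\{v_i<(8t)^{-1/2}\}$ are independent, and each has probability at least an absolute constant times $t^{-1/2}$. Therefore $\mathbb P\{d_{\rm eff}>t\}\ge c\min(1,n^2/t)$.

*Positive regularization.* Choose a smooth even function $R$ with $R(0)=0$ and $-1\le R''\le3$, such that $R''=3$ on $[0,1]\cup[3,\infty)$ and $R''=-1$ on $[\frac32,\frac52]$. Then $R'>0$ on $(0,\infty)$. For $\lambda_*>0$, the equation $R(\kappa(\tau))=n\lambda_*\tau^2/2$ defines a smooth odd increasing diffeomorphism $\kappa$, which is linear near zero. Set $f(x_i;\theta)=\kappa(\theta_i)$ and $\mu=0$.

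At $\lambda=(1-\eta)\lambda_*$ with $\eta\in(0,1)$, the objective is strictly convex in the fitted vector, and
$$Y_i=h_i+(1-\eta)R'(h_i).$$
Thus $S_{ii}=1/\eta$ when $Y_i$ falls in a certain interval of length $\eta$ inside $[0,10]$. By independence, $\mathbb P\{d_{\rm eff}\ge\eta^{-2}\}\ge c\min(1,n\eta)$.

For case 1, choose $\lambda_*$ so that $\eta=1/(2\sqrt t)$. For case 2, choose $\lambda_*=\lambda_0$, so that $U/(2n)\le\eta\le U/n$, and integrate over $U<\min(1,n/\sqrt t)$. ∎

## 6 Proof of Theorem 3

Symmetries change neither $h$, $S$ nor $V$, and they preserve identifiability and $q$-curvedness. We may therefore assume that the rule always returns the same copy of an identifiable parameter, say the first by norm and then lexicographically.

**Lemma 3.** *For almost every identifiable value $\theta$ of a jump-free rule, $\hat\theta(y)=\theta$ for almost every $y\in O_\theta$.*

*Proof.* In the chart of Lemma 1, $\Psi$ is a local $C^1$ diffeomorphism wherever $A$ is invertible, so $h\circ\Psi\in W^{1,1}_{\rm loc}$ there. Slice at fixed $z$. For almost every value $\theta$, the rule is then defined almost everywhere on $O_\theta$, the restriction of $h$ lies in $W^{1,1}_{\rm loc}(O_\theta)$, and $h=\mathbf f(\theta)$ on a subset of positive measure.

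Let $K\subset O_\theta$ be compact and convex. We claim that on $K$ the function $\|h-\mathbf f(\theta)\|$ omits some interval $(0,\eta)$. Otherwise there are $y_j\to y\in K$ with $h(y_j)\to\mathbf f(\theta)$ and $h(y_j)\ne\mathbf f(\theta)$. By local boundedness, a subsequence of $\hat\theta(y_j)$ converges to a parameter with fitted vector $\mathbf f(\theta)$. Applying a symmetry, we obtain stationary points for $y_j$ that converge to $\theta$ and differ from it. But $\theta$ is itself stationary for $y_j$, and $H(\theta,y)\succ0$. This contradicts uniqueness in the implicit function theorem.

The Sobolev function $\min\{\eta,\|h-\mathbf f(\theta)\|\}$ thus takes at most two values on $K$. Its gradient vanishes almost everywhere, so it is almost everywhere constant on the interior of $K$. Exhausting $O_\theta$ by such sets gives $h=\mathbf f(\theta)$ almost everywhere, and hence $\hat\theta=\theta$. ∎

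In particular, the proof of Theorem 1 also applies to jump-free rules at identifiable fits.

*Completing the proof of Theorem 3.* Condition on an identifiable, $q$-curved value $\theta$. By Lemmas 1 and 3, $Y$ has density proportional to $\det H(y)\,\rho(y)$ on the whole of $O_\theta$.

Take $u$ from the definition of curvedness and put $K=\frac1n\sum_iu_i\nabla_\theta^2f(x_i;\theta)$, so that $H(y+\tau u)=H(y)-\tau K$. Condition further on the line through $Y$ in direction $u$. As $\tau$ increases, this line leaves $O_\theta$ at a finite point $y_*$. The matrix $K$ is positive definite on $\ker H(y_*)$, so this kernel has dimension $q'\in[1,q]$. Simultaneous diagonalization gives, as $\varepsilon\downarrow0$,
$$\det H(y_*-\varepsilon u)\asymp\varepsilon^{q'},\qquad H(y_*-\varepsilon u)^{-1}=\varepsilon^{-1}\Pi+O(1),$$
where $\Pi\succeq0$ has range $\ker H(y_*)$.

Since $J$ is injective, $d_{\rm eff}\asymp\varepsilon^{-2}$. The Gaussian density is positive at $y_*$. So for large $t$, the conditional probability of $\{d_{\rm eff}>t\}$ is at least a positive constant times $t^{-(q'+1)/2}$. Fatou's lemma removes the conditioning.

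The same argument applies to $V(x)$ whenever $\Pi\nabla_\theta f(x;\theta)\ne0$. This vector is non-zero at some training input, because $J\Pi\ne0$. If it is analytic in $x$, it is non-zero at almost every $x$. Fubini's theorem completes the proof. ∎

## A Additional related work

***Densities of estimators.*** For full-rank models, the determinant in Lemma 1 is the classical Jacobian behind the density formulas of Pázman (1984) and Hillier and Armstrong (1999). Hug, Last and Weil (2004) obtain it for projections onto arbitrary closed sets. Log-concavity of conditional measures on affine leaves is central to the work of Klartag (2017) and Ciosmak (2021). Gurarie and Chalker (2003) use such a Jacobian heuristically to explain why soft modes are rare in random media.

***Dilation inequalities.*** The localization and splitting steps in Lemma 2 follow Nazarov, Sodin and Volberg (2003). Log-concavity alone leads to an exponential comparison law and to the tail $t^{-1/2}$ in (2). Keeping the determinant through the localization gives the sharp $\chi^2_4$ law.

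***Condition numbers.*** Breiding and Vannieuwenhoven (2021) express the condition number of projection onto a manifold, which is $\|S\|$, through its curvature. The general smoothed tail bounds of Bürgisser, Cucker and Lotz (2008) depend on the algebraic degree of the set of ill-posed inputs. Theorem 2 needs no such parameter.

First-moment bounds like case 1 of Theorem 2 can also be derived from the inequality between divergence and degrees of freedom (Hansen and Sokol, 2014). The new parts are case 2 and the matching examples. The map $T$ is a displacement interpolation in the sense of McCann (1997).

***Continuity of minimizers.*** By the Bunt–Motzkin theorem, only convex sets have unique nearest points everywhere. Banchoff (1970) shows how restrictive it is for a surface to have no spurious local minima of the distance. Theorem 3 is in this spirit, but it allows regularization, arbitrary local minimizers and merely Sobolev dependence on the labels.

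## B Details from Section 3

### B.1 Proof of Corollary 1

Let $F(y)=f(x;\hat\theta(y))$. It follows one of countably many $C^1$ branches, so its weak gradient equals $b$ almost everywhere. Let $\xi$ be an independent standard normal variable, and put $\Xi=\frac\pi2\sigma|\xi|\sqrt{V(x)/n}$. By (2),
$$\mathbb P\{\Xi>r\}\le A/r^2,\qquad A=4\sigma^2\,\mathbb E\,m(x)/n .$$
In particular $\|\nabla F\|$ is integrable.

Pisier's (1986) inequality states that $\mathbb E\varphi(F-\mathbb EF)\le\mathbb E\varphi(\frac\pi2\sigma\xi\|\nabla F\|)$ for smooth $F$ and convex $\varphi$. For Lipschitz $\varphi$ it extends to our $F$ by truncation and mollification. Taking $\varphi(z)=(|z|-r)_+$ gives
$$r\,\mathbb P\{|\Delta(x)|>2r\}\le\mathbb E(\Xi-r)_+\le A/r .$$
Choose $r=\sqrt{A/\delta}$, or let $r\downarrow0$ if $A=0$. ∎

### B.2 Proof of Corollary 2

By the last claim of Lemma 1, it suffices to verify identifiability and curvedness at Lebesgue-almost every full-rank parameter.

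*Part 1.* If a full-rank parameter is not $q$-curved for any $q$, then all second derivatives of $\mathbf f$ there lie in the range of $J$. This condition is the vanishing of certain analytic minors. If it held on a set of positive measure, it would hold on a ball of full-rank parameters, and the range of $J$ would be constant on that ball. Then $\mathbf f$ would map the ball, and by analyticity all of $\mathbb R^p$, into an affine subspace of dimension $p$. This is excluded. Theorem 3 now gives a polynomial lower bound on the tail, which no sub-gamma variable satisfies.

*Part 2.* Suppose that all $a_j\ne0$ and that the $w_j$ are non-zero and pairwise non-parallel. We claim that the $p(d+2)/2$ functions
$$\tanh(w_j^\top x),\qquad x^{(r)}\tanh'(w_j^\top x),\qquad x^{(r)}x^{(s)}\tanh''(w_j^\top x)\quad(r\le s)$$
are linearly independent, where $x^{(r)}$ is the $r$th coordinate of $x$.

A linear relation among them extends meromorphically to $\mathbb C^d$. At a generic point of a hyperplane $w_j^\top x=\mathrm i\pi(l+\frac12)$, $l\in\mathbb Z$, only neuron $j$ is singular. Its triple pole forces the quadratic coefficient of $\tanh''(w_j^\top x)$ to vanish on all of these hyperplanes, and hence identically. The double and simple poles then remove the other coefficients.

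By analyticity and Fubini, for almost every design and almost every $\theta$, the evaluations of these functions at $x_1,\dots,x_n$ are linearly independent vectors. In particular $J$ has rank $p$. Choose $u$ orthogonal to all of them except $(x^{(1)})^2\tanh''(w_1^\top x)$. Then $J^\top u=0$, and $\sum_iu_i\nabla_\theta^2f(x_i;\theta)$ has a single non-zero entry, which lies on the diagonal. Replacing $u$ by $-u$ if necessary shows that $\theta$ is $1$-curved.

For an analytic family with $p$ parameters, almost every set of $2p+1$ inputs distinguishes any two parameters that define different functions (Sontag, 2002). Here $n\ge2p+1$. An irreducible tanh network is determined by its function up to permutations and sign changes of the neurons (Sussmann, 1992). So $\theta$ is identifiable, and Theorem 3 applies with $q=1$.

Finally, let $\lambda>0$. Stationarity in $a$ gives $n\lambda\|a\|^2=\langle y-\mathbf f,\mathbf f\rangle\le\|y\|^2/4$. Stationarity in $w_j$ gives
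$$n\lambda w_j=a_j\sum_i\big(y_i-f(x_i;\theta)\big)\tanh'(w_j^\top x_i)\,x_i .$$
Hence all stationary points are bounded when $y$ is bounded. ∎
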